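# Optimal aggregation of regular norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juditsky and Nemirovski showed that combining the squares of $K$ norms, each $(\varkappa,\varsigma)$-regular, by a monotone convex homogeneous function $\theta$ gives an $(O(1)[\varkappa+\ln(K+1)],O(1)\varsigma)$-regular norm. We replace this worst-case bound with one that is optimal, up to absolute constants, for every $\theta$ and every collection of norms. The number $K$ gives way to the number of disjoint vectors on which $\theta$ resembles the maximum. We also find the best coefficients of $\varkappa$ and $\ln K$ in the worst-case bound. We then determine, up to absolute constants, the price of aggregating by an arbitrary absolute norm. Finally, we show that absolute norms with type 2 constant $T$ are $(O(1)T^4,2)$-regular, and that the exponent 4 is sharp.

## 1 Introduction

A norm is $(\varkappa,\varsigma)$-regular when it lies within factor $\varsigma$ of a norm whose square has a $2\varkappa$-Lipschitz gradient. The notion comes from [5]. The two parameters take the place of the dimension in deviation bounds for vector-valued martingales and in complexity bounds for proximal algorithms. It is therefore useful to know how they change when norms are combined.

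The main theorem of Juditsky and Nemirovski [6, Theorem 2.1] deals with the norm
$$\|[x_1;\dots;x_K]\|=\theta^{1/2}(\|x_1\|_1^2,\dots,\|x_K\|_K^2).\tag{1}$$
Here $\theta:\mathbf R^K_+\to\mathbf R$ is convex, continuous, monotone, homogeneous of degree 1 and positive off the origin. If the block norms $\|\cdot\|_i$ are $(\varkappa,\varsigma)$-regular, then (1) is $(c_1[\varkappa+\ln(K+1)],c_2\varsigma)$-regular, with absolute constants $c_1,c_2$. We strengthen this theorem in three ways.

1. *A two-sided bound for each $\theta$.* The number $K$ can be replaced by an effective number of blocks $k\le K$, which may stay bounded as $K$ grows. The resulting bound has the right order for every $\theta$ and all block norms.
2. *Sharp coefficients.* For every $q\ge2$, the norm (1) is $(\varkappa+q-2,K^{1/(2q)}\varsigma)$-regular. For Euclidean blocks and a fixed approximation factor, this is worst-case optimal up to an additive $O(\ln\ln\ln K)$.
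3. *Arbitrary aggregators.* We treat $\nu(\|x_1\|_1,\dots,\|x_K\|_K)$ for every absolute norm $\nu$, and determine its worst-case regularity over the blocks up to absolute constants.

The qualitative background is classical. A 2-convex, $q$-concave Banach lattice has a 2-smooth renorming, and a lattice without large copies of $\ell_\infty^n$ is $q$-concave for some $q$; see Figiel [3] and [8, Sections 1.d, 1.f]. König and Tzafriri [7] bound the cotype exponent by the type constant. Naor [9, Lemma 2.2, Corollary 2.3] obtains smoothness $O(1)(\varkappa+q)$ for $L_q$-sums. Our upper bounds for (1) are quantitative versions of the arguments in [3, 8, 9], combined with a factorization argument of Pisier [10].

On the converse side, Ivanov and Troyanski [4] give an asymptotically sharp relation between the 2-convexity modulus of a Banach space and the power type of smoothness available after renorming. Lower bounds for additive smoothing of the maximum appear in [12]. To our knowledge, the sharp converse (Theorem 2.2), the general aggregation theorem (Theorem 2.3) and the example in Theorem 2.4 are new.

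Section 2 gives the definitions and results, and Section 3 applies them to ellitopic and spectratopic norms. The proofs are in the appendix.

## 2 Problem statement and main results

We write $O(1)$ for positive absolute constants, and $A\asymp B$ when $A\le O(1)B$ and $B\le O(1)A$. Products, powers, absolute values and inequalities of vectors in $\mathbf R^K$ are entrywise. Vectors are *disjoint* if their supports are.

### 2.1 Regular norms

Let $\varkappa,\varsigma\ge1$. A norm $\mathfrak n$ on $\mathbf R^n$ is *$\varkappa$-smooth* if $\Phi=\mathfrak n^2$ is continuously differentiable and $\Phi(x+h)\le\Phi(x)+\langle\nabla\Phi(x),h\rangle+\varkappa\Phi(h)$ for all $x,h$. By Lemma A.3, this is equivalent to
$$\tfrac12[\mathfrak n^2(x+h)+\mathfrak n^2(x-h)]\le\mathfrak n^2(x)+\varkappa\,\mathfrak n^2(h)\quad\forall x,h.\tag{2}$$
A norm $\|\cdot\|$ is *$(\varkappa,\varsigma)$-regular* if $\varsigma^{-1}\mathfrak n\le\|\cdot\|\le\varsigma\mathfrak n$ for some $\varkappa$-smooth $\mathfrak n$. After rescaling $\mathfrak n$, this reads $\mathfrak n\le\|\cdot\|\le\varsigma^2\mathfrak n$. The property passes to subspaces and to factor-norms [6, Proposition 2.1].

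Let $\operatorname{reg}(\|\cdot\|)$ be the least $\varkappa$ for which $\|\cdot\|$ is $(\varkappa,2)$-regular. It exists by Lemma A.3, (2) and compactness. The same lemma shows that any other fixed factor greater than 1 gives an equivalent quantity.

Iterating the smoothness inequality gives, for martingale differences $d_l$,
$$\mathbf E\Big\|\sum_l d_l\Big\|^2\le16\operatorname{reg}(\|\cdot\|)\sum_l\mathbf E\|d_l\|^2.\tag{3}$$
The *type 2 constant* $T(\|\cdot\|)$ is the least $T$ such that $\mathbf E\|\sum_j\epsilon_jx^j\|^2\le T^2\sum_j\|x^j\|^2$ for all finite families $(x^j)$, where the $\epsilon_j$ are independent random signs. Thus $T^2\le16\operatorname{reg}$.

### 2.2 Aggregators

An *aggregator* is an absolute norm $\nu$ on $\mathbf R^K$, that is, a norm with $\nu(a)=\nu(|a|)$. Such a norm is monotone in $|a|$. Given norms $\|\cdot\|_i$ on $\mathbf R^{n_i}$, $n_i\ge1$, put
$$\|[x_1;\dots;x_K]\|_\nu=\nu(\|x_1\|_1,\dots,\|x_K\|_K).$$
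We use three standard lattice characteristics, $\mu(\nu)$, $M_q(\nu)$ and $\Lambda_p(\nu)$. They are the least constants such that, for all finite families $(a^j)$,
$$\begin{aligned}
\nu^2\Big(\big[\textstyle\sum_j|a^j|^2\big]^{1/2}\Big)&\le\mu(\nu)\textstyle\sum_j\nu^2(a^j),\\
\big[\textstyle\sum_j\nu^q(a^j)\big]^{1/q}&\le M_q(\nu)\,\nu\Big(\big[\textstyle\sum_j|a^j|^q\big]^{1/q}\Big),\\
\textstyle\sum_j\nu^p(a^j)&\le\Lambda_p(\nu)\,\nu^p\big(\textstyle\sum_ja^j\big)\quad\text{whenever the $a^j$ are disjoint.}
\end{aligned}$$
We call $\nu$ *quadratic* if $\mu(\nu)=1$. This means that $\theta(t)=\nu^2(\sqrt t)$ is convex, so quadratic aggregators give exactly the norms (1).

For $\sigma>1$, set
$$q_\nu(\sigma)=\min\{q\ge2:\ M_q(\nu)\le\sigma^2\}.$$
The *effective number of blocks* $k(\nu)\in\{1,\dots,K\}$ is the largest $m$ for which there are disjoint $a^1,\dots,a^m$ with $\nu(a^j)\ge1$ for all $j$ and $\nu(\sum_ja^j)\le2$.

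### 2.3 Main results

The first theorem has the hypotheses of [6, Theorem 2.1].

**Theorem 2.1.** *Let $\nu$ be quadratic, let the norms $\|\cdot\|_i$ be $(\varkappa,\varsigma)$-regular, and let $\sigma>1$. Then $\|\cdot\|_\nu$ is*
$$\big(\varkappa+q_\nu(\sigma)-2,\ \sigma\varsigma\big)\text{-regular}.$$
*Moreover, every aggregator satisfies*
$$q_\nu(\sigma)\le\max\Big\{2,\frac{\ln K}{2\ln\sigma}\Big\},\qquad q_\nu(\sigma)\le\Big(1+\frac{1.2}{\ln\sigma}\Big)\log_2(2k(\nu)+2).\tag{4}$$

The converse needs no assumption on the aggregator or on the blocks.

**Theorem 2.2.** *Suppose that $\|\cdot\|_\nu$ is $(\bar\varkappa,\sigma)$-regular with $\sigma>1$, and put $p=\bar\varkappa+1$. Then*
$$\Lambda_p(\nu)\le e\,\sigma^{2p}\ln(1+p/2).\tag{5}$$
*Consequently, with $c(\sigma)=1+(\ln\sigma)^{-1/2}+(\ln\sigma)^{-1}$,*
$$\bar\varkappa+1\ge\frac{q_\nu(\sigma)}{c(\sigma)},\qquad\bar\varkappa+1\ge\frac{\ln k(\nu)}{2\ln(2\sigma)}.\tag{6}$$

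**Corollary 2.1.** *For every quadratic $\nu$ and all norms $\|\cdot\|_i$,*
$$\operatorname{reg}(\|\cdot\|_\nu)\asymp\max_i\operatorname{reg}(\|\cdot\|_i)+\ln(k(\nu)+1).$$

The two theorems also identify leading constants.

- For quadratic $\nu$ and Euclidean blocks, the least possible $\bar\varkappa+1$ lies between $q_\nu(\sigma)/c(\sigma)$ and $q_\nu(\sigma)$. The ratio of these bounds tends to 1 as $\sigma\to\infty$, uniformly in $\nu$ and $K$.
- For $\theta(t)=\max_it_i$ we have $\Lambda_p(\nu)=K$. With $\sigma$ fixed, (5) gives $\bar\varkappa\ge\ln K/(2\ln\sigma)-O(\ln\ln\ln K)$. So the coefficient of $\ln K$ in (4) is exact.
- The $\varkappa$-smooth norm of $\ell_{\varkappa+1}^n$ has $\Lambda_p\ge n^{1-p/(\varkappa+1)}$. By (5), no bound independent of the block dimensions can have $\bar\varkappa<\varkappa$. So the coefficient of $\varkappa$ is exact as well.

We now drop the assumption that $\nu$ is quadratic.

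**Theorem 2.3.** *Let $\nu$ be any aggregator.*

*(i) If $\nu$ is $(\varkappa_0,\varsigma_0)$-regular and the norms $\|\cdot\|_i$ are $(\varkappa,\varsigma)$-regular, then for every $\varepsilon>0$ the norm $\|\cdot\|_\nu$ is*
$$\Big((1+\varepsilon)\big[\varkappa_0+4\varepsilon^{-1}\varsigma_0^4\,\mu(\nu)\varkappa\big],\ (1+\varepsilon)^{1/4}\varsigma_0\varsigma\Big)\text{-regular}.$$

*(ii) For every $\varkappa\ge1$,*
$$\sup\operatorname{reg}(\|\cdot\|_\nu)\asymp\operatorname{reg}(\nu)+\mu(\nu)\,\varkappa,$$
*where the supremum is over all block norms, of any dimensions, with $\operatorname{reg}(\|\cdot\|_i)\le\varkappa$.*

The dimension-free result [6, Theorem 2.2] requires $\theta$ to be a regular norm. Theorem 2.3 requires this only of $\nu$. For example, $\theta(t)=\sum_it_i$ has $\operatorname{reg}(\theta)\asymp K$, whereas the corresponding $\nu$ is Euclidean.

It remains to estimate $\operatorname{reg}(\nu)$. Here quadratic and general aggregators behave differently.

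**Theorem 2.4.** *(i) For quadratic $\nu$, $\operatorname{reg}(\nu)\asymp\ln(k(\nu)+1)\asymp T^2(\nu)$.*

*(ii) For every aggregator, $\operatorname{reg}(\nu)\le O(1)\mu(\nu)\ln(k(\nu)+1)\le O(1)T^4(\nu)$.*

*(iii) For every $n\ge1$ there is an aggregator with $T^2(\nu)\le O(1)n$ and $\operatorname{reg}(\nu)\ge n^2/16$.*

**Remark.** All the smooth norms are given by formulas in the proofs. The first bound in (4) is attained by the convex program already used in [6]; see step 5° of Section A.1. We do not claim an efficient algorithm for the norms attaining the finer bounds. Also, when $\varkappa$ and $q_\nu(\sigma)$ are comparable, our lower bounds involve their maximum and our upper bound their sum. We do not determine the leading constant in that regime.

## 3 Illustration: ellitopic and spectratopic norms

Let $\theta$ be as in (1), let $\nu(a)=\theta^{1/2}(a^2)$, and let $P$ be a surjective linear map. The ellitopic and spectratopic norms of [6, Section 3] have the form
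$$\|u\|=\min\big\{\nu(\|A_1x\|_1,\dots,\|A_Kx\|_K):\ Px=u\big\},$$
where $x\mapsto(A_1x,\dots,A_Kx)$ is linear and injective. In the *ellitopic* case, the norms $\|\cdot\|_i$ are Euclidean. In the *spectratopic* case, $A_ix$ is a symmetric $d_i\times d_i$ matrix and $\|\cdot\|_i$ is the spectral norm.

**Theorem 3.1.** *Let $\sigma>1$.*

*(i) The ellitopic norm is $(q_\nu(\sigma)-1,\sigma)$-regular.*

*(ii) With $D=\sum_id_i$, the spectratopic norm is $\big(\max\{1,\frac{\ln D}{2\ln\sigma}-1\},\sigma\big)$-regular. It is also $(O(1)[\ln(k(\nu)+1)+\max_i\ln d_i],2)$-regular.*

The norm of $\ell_\infty^D$ shows that the coefficient of $\ln D$ is exact.

The gain from replacing $K$ by $k(\nu)$ can be unbounded. If $b^{-1}\sum_it_i\le\theta(t)\le\sum_it_i$, the definition gives $k(\nu)\le4b$. Here are two examples.

- Let $\theta(t)$ be the sum of the $s$ largest entries of $t$. Then $\lfloor K/s\rfloor\le k(\nu)\le4K/s$, so the price of aggregation is of order $\ln(1+K/s)$.
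- Let $\theta(t)$ be the largest weight of a forest in a simple planar graph with edge weights $t$. Three forests cover the edges, so $k(\nu)\le12$. All associated ellitopic norms are $(O(1),2)$-regular, whatever the size of the graph.

## A Appendix

For block norms $\mathfrak n_i$, we write $\mathfrak n[x]=(\mathfrak n_1(x_1),\dots,\mathfrak n_K(x_K))$.

We use two published inequalities. The first is due to Ball, Carlen and Lieb [1]: for $q\ge2$, the Schatten $q$-norm satisfies
$$\Big(\tfrac12[\mathfrak n^q(x+h)+\mathfrak n^q(x-h)]\Big)^{2/q}\le\mathfrak n^2(x)+\gamma\,\mathfrak n^2(h)\quad\forall x,h\tag{7}$$
with $\gamma=q-1$. Its scalar case is the Bonami two-point inequality. The second is Khintchine's inequality: if $Y=\sum_j\epsilon_jc_j$ and $\sum_jc_j^2=1$, then $\mathbf E|Y|\ge2^{-1/2}$, and $(\mathbf E|Y|^r)^{1/r}\le\sqrt r$ for $r\ge2$.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $q\ge2$.*

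*(i) A $\varkappa$-smooth norm satisfies (7) with $\gamma=\varkappa+q-2$.*

*(ii) Let $N$ be a quadratic aggregator with $M_q(N)=1$, and let the norms $\mathfrak n_i$ satisfy (7). Then $x\mapsto N(\mathfrak n[x])$ is $\gamma$-smooth.*

**Proof.** (i) We follow [9, Lemma 2.2], keeping track of the constants. Write $\mathfrak n(x\pm h)=u\pm v$, so that $|v|\le\mathfrak n(h)$. By the scalar inequality, the left side of (7) is at most $(u^2+v^2)+(q-2)v^2$. The quantity $u^2+v^2$ is the left side of (2), and the claim follows.

(ii) Put $a_\pm=\mathfrak n[x\pm h]$. Using in turn $q\ge2$, $M_q(N)=1$, (7) and $\mu(N)=1$, we get
$$\begin{aligned}
\tfrac12[N^2(a_+)+N^2(a_-)]&\le\big(\tfrac12[N^q(a_+)+N^q(a_-)]\big)^{2/q}\\
&\le N^2\big([\tfrac12(a_+^q+a_-^q)]^{1/q}\big)\\
&\le N^2\big((\mathfrak n[x]^2+\gamma\,\mathfrak n[h]^2)^{1/2}\big)\\
&\le N^2(\mathfrak n[x])+\gamma N^2(\mathfrak n[h]).\qquad\square
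\end{aligned}$$

**1°.** We use the standard $q$-concave renorming [8, Section 1.d]. For any aggregator $\nu$ and $q\ge2$, let
$$N_q(a)=\sup\Big\{\big[\textstyle\sum_j\nu^q(w^ja)\big]^{1/q}:\ w^j\in\mathbf R^K_+,\ \sum_j(w^j)^q=\mathbf 1\Big\},$$
the supremum being over finite families. This is an absolute norm, and $\nu\le N_q\le M_q(\nu)\nu$.

Equivalently, $N_q^q(a)$ is the supremum of $\sum_j\nu^q(a^j)$ over all decompositions $|a|^q=\sum_j|a^j|^q$. Concatenating decompositions shows that $M_q(N_q)=1$.

**2°.** Let $\nu$ be quadratic. Then $N_q^2(\sqrt t)$ is the supremum of the functions $[\sum_j\theta^{q/2}((w^j)^2t)]^{2/q}$. These are convex because $q/2\ge1$, so $N_q$ is quadratic.

Take $q=q_\nu(\sigma)$, and take $\varkappa$-smooth norms $\mathfrak n_i$ within factor $\varsigma$ of $\|\cdot\|_i$. The norm $\sigma^{-1}N_q(\mathfrak n[x])$ is within factor $\sigma\varsigma$ of $\|\cdot\|_\nu$. By Lemma A.1, it is $(\varkappa+q-2)$-smooth. It remains to prove (4).

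**3°.** For $d\in\mathbf R^K_+$, monotonicity gives $\nu^q(w^jd^{1/q}a)\le\nu^q(a)\sum_id_i(w^j_i)^q$. Summing over $j$, we obtain
$$N_q(d^{1/q}a)\le\big(\textstyle\sum_id_i\big)^{1/q}\nu(a).\tag{8}$$
The choice $d=\mathbf 1$ yields $M_q(\nu)\le K^{1/q}$, which gives the first bound in (4).

**4°.** Put $k=k(\nu)$. Any $k+1$ disjoint vectors of norm at least $\beta>0$ have a sum of norm greater than $2\beta$. By induction, any $(k+1)^l$ such vectors have a sum of norm at least $2^l\beta$.

Let $a^j$ be disjoint, listed by decreasing norm, with $\nu(\sum_ja^j)=1$. Then $\nu(a^j)\le2^{-l}$ whenever $j\ge(k+1)^l$. For $p=\log_2(2k+2)\ge2$, this gives
$$\sum_j\nu^p(a^j)\le\sum_{l\ge0}k(k+1)^l2^{-lp}=2k.$$
Hence $p\Lambda_p(\nu)\le2kp\le4^p$. By Lemma A.4, for $q>p$,
$$\ln M_q(\nu)\le\frac p{q-p}+\frac pq\ln4\le\frac{2.4\,p}{q-p}.$$
The right side equals $2\ln\sigma$ at $q=(1+1.2/\ln\sigma)p$. This proves the theorem. $\square$

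**5°.** We now justify the statement about the convex program in the Remark. Rescale so that $\theta(e_i)=1$ for all $i$, and let $r=q/2>1$. As in [6], put
$$\vartheta(t)=\min\Big\{\big[\textstyle\sum_it_i^r/\tau_i^{r-1}\big]^{1/r}:\ \tau\ge0,\ \theta(\tau)\le1\Big\},$$
with $0/0=0$. The function $\vartheta^r$ is a partial minimum of a jointly convex function, so the monotone homogeneous function $\vartheta$ is convex. The function $u\mapsto\vartheta^r(u^{1/r})$ is an infimum of linear functions, hence concave. Therefore $N(a)=\vartheta^{1/2}(a^2)$ is quadratic with $M_q(N)=1$.

By Young's inequality, $t\le r^{-1}t^r/\tau^{r-1}+(1-r^{-1})\tau$. Together with $\theta(u)\le\sum_iu_i$, this gives $\theta\le\vartheta$. If $\theta(t)=1$, the choice $\tau=t$ gives $\vartheta^r(t)\le\sum_it_i\le K$. Thus $\nu\le N\le K^{1/q}\nu$, and $N$ can replace $N_q$ for the first bound in (4).

### A.2 Proofs of Theorem 2.2 and Corollary 2.1

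The idea is to multiply disjoint vectors by independent geometric random walks. Smoothness makes the discounted squared norm of their sum a supermartingale. On the other hand, the maximum of each discounted walk has a power tail with exponent close to $\varkappa+1$.

**Lemma A.2.** *If $N$ is a $\varkappa$-smooth absolute norm and $p=\varkappa+1$, then $\Lambda_p(N)\le e\ln(1+p/2)$.*

**Proof. 1°.** Let $a^j$ be nonzero disjoint vectors with $N(\sum_ja^j)=1$, and put $\alpha_j=N(a^j)\le1$. Fix $r>p$ and $\lambda>1$. For $\delta\in(0,1)$, let
$$\rho=\big(\tfrac12[(1+\delta)^r+(1-\delta)^r]\big)^{1/r}.$$
Since $\rho^2=1+(r-1)\delta^2+o(\delta^2)$, we have $\rho^2\ge1+\varkappa\delta^2$ for all small $\delta$. For such $\delta$ and independent signs $\epsilon_{jl}$, define
$$\xi_j(n)=\rho^{-n}\prod_{l=1}^n(1+\delta\epsilon_{jl}),\qquad X_n=\sum_j\xi_j(n)a^j.$$

**2°.** We have $\rho X_{n+1}=X_n+\delta H_n$, where $H_n=\sum_j\epsilon_{j,n+1}\xi_j(n)a^j$. Given the past, $H_n$ has a symmetric distribution. Also $N(H_n)=N(X_n)$, because $N$ is absolute and the $a^j$ are disjoint.

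By (2), $N^2(X_n)$ is therefore a nonnegative supermartingale starting at 1. The maximal inequality gives
$$\mathbf P\{\exists n:\ N(X_n)\ge\lambda\}\le\lambda^{-2}.\tag{9}$$

**3°.** By the choice of $\rho$, $\xi_j^r(n)$ is a martingale with mean 1. It tends to 0 almost surely, by the law of large numbers applied to $\ln\xi_j(n)$.

Let $E_j$ be the event that $\xi_j(n)\ge\lambda/\alpha_j$ for some $n$, and stop at the first such time. The stopped martingale is bounded by $[(1+\delta)\lambda/\alpha_j]^r$ and tends to 0 off $E_j$. Bounded convergence gives
$$\mathbf P(E_j)\ge\big[\alpha_j/((1+\delta)\lambda)\big]^r.$$

**4°.** The events $E_j$ are independent. Each implies the event in (9), since $N(X_n)\ge\xi_j(n)\alpha_j$. Consequently,
$$1-\lambda^{-2}\le\prod_j(1-\mathbf P(E_j))\le\exp\Big\{-[(1+\delta)\lambda]^{-r}\sum_j\alpha_j^r\Big\}.$$
Let $\delta\to0$ and then $r\to p$, and take $\lambda=e^{1/p}$. We get
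$$\sum_j\alpha_j^p\le e\ln\frac1{1-e^{-2/p}}\le e\ln(1+p/2),$$
where the last step uses $(1-e^{-y})^{-1}\le1+1/y$ for $y>0$. $\square$

**Proof of Theorem 2.2.** Choose a unit vector in each block. On the span of these vectors, $\|\cdot\|_\nu$ is a copy of $\nu$, so $\nu$ is $(\bar\varkappa,\sigma)$-regular. By Lemma A.3(ii), the approximating smooth norm can be taken absolute. Lemma A.2 now gives (5).

Put $\ell=\ln\sigma$, $\eta=\ell^{-1}+\ell^{-1/2}$ and $q=(1+\eta)p=c(\sigma)p$. By (5), $p\Lambda_p(\nu)\le\frac e2p^2\sigma^{2p}\le(e\sigma^2)^p$. Lemma A.4 yields
$$\ln M_q(\nu)\le\frac1\eta+\frac{1+2\ell}{1+\eta}\le2\ell.$$
The last inequality is equivalent to $2+1/\eta\le2\ell\eta=2+2\sqrt\ell$, which holds because $1/\eta\le\sqrt\ell$. Thus $q_\nu(\sigma)\le c(\sigma)p$.

Finally, $k(\nu)\le2^p\Lambda_p(\nu)\le(4\sigma^2)^p$, since $e\ln(1+p/2)\le ep/2\le2^p$ for $p\ge2$. This completes the proof of (6). $\square$

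**Proof of Corollary 2.1.** For the upper bound, apply Theorem 2.1 with $\varsigma=\sigma=2$, and then Lemma A.3(iii). For the lower bound, restriction to a block gives $\operatorname{reg}(\|\cdot\|_\nu)\ge\operatorname{reg}(\|\cdot\|_i)\ge1$, and (6) gives $\operatorname{reg}(\|\cdot\|_\nu)+1\ge\ln k(\nu)/\ln16$. $\square$

### A.3 Proof of Theorem 2.3

We split the change in each block norm into a centered part, controlled by the smoothness of the aggregator, and a drift, controlled by $\mu(\nu)$. Related reductions for martingales appear in [2, Section 4] and [11].

**1°.** For an aggregator $N$ and $t\in\mathbf R_+^K$, define
$$\theta_N(t)=\inf\Big\{\textstyle\sum_jN^2(\sqrt{t^j}):\ t^j\ge0,\ \sum_jt^j=t\Big\}.$$
This function is monotone, homogeneous and subadditive, and
$$\theta_N(a^2)\le N^2(a)\le\mu(N)\,\theta_N(a^2).\tag{10}$$
In particular $\theta_N(|t|)$ is a norm, so $\theta_N$ is convex and continuous.

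**2°.** Choose an absolute $\varkappa_0$-smooth norm $N$ within factor $\varsigma_0$ of $\nu$, and $\varkappa$-smooth norms $\mathfrak n_i$ within factor $\varsigma$ of $\|\cdot\|_i$. The norm $F(x)=N(\mathfrak n[x])$ is within factor $\varsigma_0\varsigma$ of $\|\cdot\|_\nu$. Also $\mu(N)\le\mu':=\varsigma_0^4\mu(\nu)$.

Put $A=4\mu'/\varepsilon$ and
$$V(s,t)=\sqrt{s^2+t}-2\sqrt t\qquad(s,t\ge0).$$
The square of our smooth norm will be
$$\Psi(x)=\min\big\{N^2(g)+A\theta_N(t):\ g\in\mathbf R^K,\ t\in\mathbf R^K_+,\ g_i\ge V(\mathfrak n_i(x_i),t_i)\ \forall i\big\}.$$
The minimum is attained because the feasible set is closed and the objective is coercive.

**3°.** For $t>0$ and $R=\sqrt{s^2+t}$, we compute
$$V_{ss}=\frac t{R^3}>0,\qquad\det\nabla^2V=\frac1{4R^3}\Big(\frac2{\sqrt t}-\frac1R\Big)>0.$$
Thus $V$ is convex. It is also nondecreasing and 1-Lipschitz in $s$. The constraints defining $\Psi$ are therefore jointly convex in $(x,g,t)$, and $\Psi$ is convex. It is even, and the scaling $(x,g,t)\mapsto(\lambda x,\lambda g,\lambda^2t)$ shows that it is homogeneous of degree 2.

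The choice $t=0$, $g=\mathfrak n[x]$ gives $\Psi\le F^2$. Conversely, every feasible pair satisfies $\mathfrak n[x]\le|g|+2\sqrt t$. By (10) and the Cauchy–Schwarz inequality,
$$F(x)\le N(g)+2\sqrt{\mu'\theta_N(t)}\le(1+\varepsilon)^{1/2}\big[N^2(g)+A\theta_N(t)\big]^{1/2}.$$
Hence $\Psi$ is the square of a norm, and
$$\Psi\le F^2\le(1+\varepsilon)\Psi.\tag{11}$$

**4°.** Let $(g,t)$ be optimal for $x$, and fix $h$. Put
$$s_i=\mathfrak n_i(x_i),\quad b_i=\varkappa\,\mathfrak n_i^2(h_i),\quad v_i^\pm=V(\mathfrak n_i(x_i\pm h_i),t_i+b_i),\quad c_i=\tfrac12(v_i^+-v_i^-).$$
The Lipschitz property gives $|c_i|\le\mathfrak n_i(h_i)$. By (2) and three uses of the concavity of the square root,
$$\begin{aligned}
\tfrac12(v_i^++v_i^-)&\le\sqrt{s_i^2+t_i+2b_i}-2\sqrt{t_i+b_i}\\
&\le\sqrt{s_i^2+t_i}+\sqrt{t_i+2b_i}-\sqrt{t_i}-2\sqrt{t_i+b_i}\\
&\le\sqrt{s_i^2+t_i}-2\sqrt{t_i}\ \le\ g_i.
\end{aligned}$$
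So $v_i^\pm\le g_i\pm c_i$, which means that $(g\pm c,t+b)$ is feasible for $x\pm h$. The smoothness of $N$, the subadditivity of $\theta_N$ and (10) now give
$$\tfrac12[\Psi(x+h)+\Psi(x-h)]\le\Psi(x)+\varkappa_0N^2(c)+A\theta_N(b)\le\Psi(x)+(\varkappa_0+A\varkappa)F^2(h).$$
Together with (11), this proves (i).

**5°.** The upper bound in (ii) follows from (i) with $\varepsilon=1$ and Lemma A.3(iii). For the lower bound, $\operatorname{reg}(\|\cdot\|_\nu)\ge\operatorname{reg}(\nu)$ by restriction, as in Section A.2.

To obtain the other term, let every block be $\ell_1^n$. Given $a^1,\dots,a^m\in\mathbf R^K$, let $x^{jl}$ have $i$-th block $a^j_ie_l$, for $l\le n$. Then $\|x^{jl}\|_\nu=\nu(a^j)$.

By Khintchine's inequality, the $i$-th block of $Z=\sum_{j,l}\epsilon_{jl}x^{jl}$ has expected norm at least $2^{-1/2}n[\sum_j(a^j_i)^2]^{1/2}$. Jensen's inequality then gives
$$\tfrac12n^2\,\nu^2\Big(\big[\textstyle\sum_j|a^j|^2\big]^{1/2}\Big)\le\mathbf E\|Z\|_\nu^2\le T^2(\|\cdot\|_\nu)\,n\sum_j\nu^2(a^j).$$
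Therefore
$$n\,\mu(\nu)\le2T^2(\|\cdot\|_\nu)\le32\operatorname{reg}(\|\cdot\|_\nu).\tag{12}$$
Take $n=\max\{1,\lfloor\varkappa/2\rfloor\}\ge\varkappa/4$. If $n=1$, the blocks are 1-smooth. Otherwise, $\ell_1^n$ is $(1,n^{1/4})$-regular, so Lemma A.3(iii) gives $\operatorname{reg}(\ell_1^n)\le16n/15\le\varkappa$. In both cases the blocks are admissible, and (12) proves (ii). $\square$

### A.4 Proof of Theorem 2.4

**1°.** Let $k=k(\nu)\ge2$ and $n=\lfloor\log_2k\rfloor$. Index $2^n$ of the vectors in the definition of $k$ as $a^s$, $s\in\{-1,1\}^n$, and put $b^i=\sum_ss_ia^s$. Then $\nu(b^i)\le2$.

For every sign vector $\epsilon$, the coefficient of $a^\epsilon$ in $\sum_i\epsilon_ib^i$ is $n$, so this sum has norm at least $n$. Hence $T^2(\nu)\ge n/4$. Since also $T(\nu)\ge1$, every aggregator satisfies
$$\ln(k(\nu)+1)\le O(1)T^2(\nu).\tag{13}$$
Together with $T^2\le16\operatorname{reg}$ and Corollary 2.1 for one-dimensional blocks, this proves (i).

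**2°.** For a general $\nu$, let $q=q_\nu(2)\le O(1)\ln(k(\nu)+1)$ and $N=N_q$. Then $\nu\le N\le4\nu$ and $\mu(N)\le16\mu(\nu)$. The equality $M_q(N)=1$ says that the homogeneous function $G(u)=N^q(u^{1/q})$ is concave on $\mathbf R^K_+$.

The quadratic aggregator $\widehat N(a)=\theta_N^{1/2}(a^2)$ satisfies
$$\widehat N^q(u^{1/q})=\inf\Big\{\big[\textstyle\sum_jG^{2/q}((w^j)^qu)\big]^{q/2}:\ w^j\ge0,\ \sum_j(w^j)^2=\mathbf 1\Big\}.$$
The function $y\mapsto[\sum_jy_j^{2/q}]^{q/2}$ is concave and monotone on the nonnegative orthant. So the infimum is concave in $u$, and $M_q(\widehat N)=1$. By Lemma A.1, $\widehat N$ is $(q-1)$-smooth.

By (10), $\nu$ is then $(q-1,4\mu^{1/4}(\nu))$-regular. Lemma A.3(iii) gives the first inequality in (ii). The second follows from (13) and from $\mu(\nu)\le2T^2(\nu)$, which is (12) with $n=1$.

**3°.** We turn to (iii). Let $S=\{-1,1\}^n$, and consider the tree of words of length at most $n$ in the alphabet $S$. The coordinates of our space are the nonempty words. For an internal vertex $v$, put $a_v^*=\max_{s\in S}|a_{vs}|$. Define
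$$\Pi(a)=\max_\pi\sum_{u\in\pi}|a_u|,\qquad Q(a)=\Big[\sum_v(a_v^*)^2\Big]^{1/2},\qquad\nu=\max\{\Pi,Q\},$$
where $\pi$ runs over root-to-leaf paths with the root omitted.

**4°.** Let $b^{v,i}$ have entry $s_i$ at each child $vs$ of $v$, and zero elsewhere. Then $\nu(b^{v,i})=1$.

Draw $s^1,\dots,s^n$ independently and uniformly from $S$. Put $v_l=s^1\cdots s^l$, with $v_0$ the root. In lexicographic order of $(l,i)$, the vectors $d_{li}=s^l_i\,b^{v_{l-1},i}$ are $n^2$ martingale differences of norm 1.

Their sum has entry $n$ at each of $v_1,\dots,v_n$, so its norm is at least $n^2$. By (3), $\operatorname{reg}(\nu)\ge n^2/16$.

**5°.** To bound the type constant, let $Z=\sum_j\epsilon_ja^j$ with $\sum_j\nu^2(a^j)\le1$. Put $\tau_v=\sum_j((a^j)_v^*)^2$. Then $\sum_v\tau_v\le1$ and $\mathbf EZ_{vs}^2\le\tau_v$. Khintchine's inequality with exponent $4n$ gives
$$\mathbf E(Z_v^*)^4\le\Big[\sum_{s\in S}\mathbf E|Z_{vs}|^{4n}\Big]^{1/n}\le32n^2\tau_v^2.\tag{14}$$
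In particular, $\mathbf EQ^2(Z)\le\sqrt{32}\,n$.

For $\Pi(Z)$ we use the heavy–light decomposition of a tree [13]. Let $W(u)$ be the sum of $\tau_v$ over the internal vertices of the subtree rooted at $u$. For each internal $v$, choose a child $c(v)$ with the largest value of $W$. Call the edge from $v$ to $c(v)$ *heavy* and the other edges from $v$ *light*.

Along a light edge, $W$ drops by a factor of at least 2. Let $U_l$ be the set of internal vertices separated from the root by exactly $l$ light edges. Then $\tau_v\le2^{-l}$ on $U_l$, so $\sum_{v\in U_l}\tau_v^2\le2^{-l}$.

A path contains at most $n$ heavy edges and, for each $l$, at most one light edge leaving $U_l$. Hence
$$\Pi(Z)\le\sqrt n\Big[\sum_vZ_{c(v)}^2\Big]^{1/2}+\sum_{l\ge0}\Big[\sum_{v\in U_l}(Z_v^*)^4\Big]^{1/4}.$$
The vertices $c(v)$ and the sets $U_l$ are not random. Minkowski's inequality and (14) therefore give
$$[\mathbf E\Pi^2(Z)]^{1/2}\le\sqrt n+\sum_{l\ge0}(32n^22^{-l})^{1/4}\le O(1)\sqrt n.$$
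Thus $T^2(\nu)\le O(1)n$. $\square$

### A.5 Proof of Theorem 3.1

Regularity passes to subspaces and factor-norms, so it suffices to treat the aggregated norm on the product of the blocks. Part (i) is then Theorem 2.1 with $\varkappa=\varsigma=1$.

For (ii), let $q=\max\{2,\ln D/(2\ln\sigma)\}$, and let $\mathfrak n_i$ be the Schatten $q$-norms. By (7) and Lemma A.1(ii), $N_q(\mathfrak n[y])$ is $(q-1)$-smooth. If $a_i$ is the spectral norm of $y_i$, then $a\le\mathfrak n[y]\le d^{1/q}a$. By (8),
$$\nu(a)\le N_q(\mathfrak n[y])\le D^{1/q}\nu(a)\le\sigma^2\nu(a).$$
This proves the first assertion. Its case $K=1$ gives $\operatorname{reg}(\|\cdot\|_i)\le O(1)\ln(d_i+1)$, and Corollary 2.1 gives the second assertion. $\square$

### A.6 Technical lemmas

The following facts are standard.

**Lemma A.3.** *(i) A norm is $\varkappa$-smooth if and only if it satisfies (2).*

*(ii) A $(\varkappa,\varsigma)$-regular absolute norm is within factor $\varsigma$ of a $\varkappa$-smooth absolute norm.*

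*(iii) A $(\varkappa,\varsigma)$-regular norm is $\big(\varkappa\varsigma^4\sigma^4/(\sigma^4-1),\sigma\big)$-regular for every $\sigma>1$.*

**Proof.** (i) Adding the smoothness inequalities for $h$ and $-h$ gives (2).

Conversely, let $\Phi=\mathfrak n^2$ satisfy (2). The continuous function $\varphi(s)=\Phi(x+sh)-\varkappa s^2\Phi(h)$ is midpoint concave, hence concave. Since $s\mapsto\Phi(x+sh)$ is convex, its one-sided derivatives coincide. A finite convex function with two-sided directional derivatives everywhere is continuously differentiable. The required inequality is $\varphi(1)\le\varphi(0)+\varphi'(0)$.

(ii) Average the square of the smooth norm over all changes of signs of the coordinates. This preserves (2) and the approximation factor.

(iii) Let $\mathfrak n$ be $\varkappa$-smooth and within factor $\varsigma$ of $\|\cdot\|$. With $A=\varsigma^2/(\sigma^4-1)$, put
$$\Phi(x)=\min_y\{\|x-y\|^2+A\,\mathfrak n^2(y)\}.$$
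This is the square of a norm. The choice $y=0$ and the Cauchy–Schwarz inequality give $\Phi\le\|\cdot\|^2\le\sigma^4\Phi$. If $y$ is optimal for $x$, then using $y\pm h$ for $x\pm h$ gives
$$\tfrac12[\Phi(x+h)+\Phi(x-h)]-\Phi(x)\le A\varkappa\,\mathfrak n^2(h)\le A\varkappa\varsigma^2\sigma^4\Phi(h).\qquad\square$$

The last lemma is a finite-dimensional form of Pisier's factorization argument [10]. We include the proof because we need the constant.

**Lemma A.4.** *For every aggregator $\nu$ and all $q>p\ge1$,*
$$M_q(\nu)\le\frac q{q-p}\,[p\Lambda_p(\nu)]^{1/q}.$$

**Proof.** Fix $a\ge0$ with $\nu(a)=1$, and put $\omega(f)=\nu(fa)$. Consider $\sum_j\omega^p(f^j)$ over finite families with $f^j\ge0$ and $\sum_jf^j=\mathbf 1$.

For a fixed number of terms, this convex function is maximized at a vertex of the feasible polytope, that is, at the indicators of a partition of $\{1,\dots,K\}$. There are finitely many partitions. So the overall maximum $B$ is attained at some indicators $\chi^1,\dots,\chi^m$, and $B\le\Lambda_p(\nu)$.

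Let $g^j$ be a subgradient of $\omega^p$ at $\chi^j$, and put $w=\sum_jg^j\chi^j$. Homogeneity gives $\langle g^j,\chi^j\rangle=p\,\omega^p(\chi^j)$, so $\langle w,\mathbf 1\rangle=pB$. For $0\le f\le\mathbf 1$, the family $f,(\mathbf 1-f)\chi^1,\dots,(\mathbf 1-f)\chi^m$ is feasible. Therefore
$$\omega^p(f)\le\sum_j\big[\omega^p(\chi^j)-\omega^p((\mathbf 1-f)\chi^j)\big]\le\langle w,f\rangle.$$
In particular, $w\ge0$.

Now take any $f\ge0$, and put $s_0=\langle w,f^q\rangle^{1/q}$. Then $\omega^p(\mathbf 1_{\{f>s\}})\le\min\{1,(s_0/s)^q\}$ for $s>0$, and so
$$\omega(f)\le\int_0^\infty\omega(\mathbf 1_{\{f>s\}})\,ds\le\int_0^\infty\min\{1,(s_0/s)^{q/p}\}\,ds=\frac q{q-p}\,s_0.$$
Finally, if $\sum_j|a^j|^q=a^q$, write $|a^j|=f^ja$ with $f^j\ge0$ and $\sum_j(f^j)^q=\mathbf 1$. Then
$$\sum_j\nu^q(a^j)\le\Big(\frac q{q-p}\Big)^q\langle w,\mathbf 1\rangle\le\Big(\frac q{q-p}\Big)^qp\Lambda_p(\nu).\qquad\square$$
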